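\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{dsfont}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathds{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{Tr}

\begin{document}

\title{A short proof of the tight uniform continuity bound\\ for $(h,\phi)$-entropies of concave type}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Hanson and Datta's tight continuity bound, with its equality conditions, for the entropies $h(\tr\phi(\rho))$ of finite-dimensional quantum states, where $h$ is concave and strictly increasing and $\phi$ is strictly concave. This class contains the von Neumann and Tsallis entropies, and the R\'enyi entropies of order $\alpha\in(0,1)$. On a finite set of eigenvalues, $\phi$ is a linear function minus a positive combination of the functions $(x-s)_+$. For each of these the sharp bound takes a few lines, and a single pair of states is extremal for all of them. The equality conditions then follow by comparing two lists of eigenvalues.
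\end{abstract}

\section{Introduction}

Entropies quantify the uncertainty in a quantum state and govern the rates of many information-processing tasks. Since a state is rarely known exactly, one needs to know how much its entropy can change under a small error. A \emph{uniform continuity bound} answers this question using only the dimension $d$ and an upper bound $\eps$ on the trace distance.

For the von Neumann entropy, the first such bound is due to Fannes \cite{Fan73}, and the optimal one to Audenaert \cite{Aud07}; a coupling proof appears in \cite[Theorem 3.8]{Pet08}. Audenaert also treated R\'enyi entropies of order below one, and Zhang \cite{Zha07} treated Tsallis entropies by coupling. Hanson and Datta \cite{HD17} unified these results. They found the optimal bound for every $(h,\phi)$-entropy with $h$ concave and $\phi$ strictly concave, and determined all pairs of states attaining it.

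Their proof uses the least state, in majorization order, of a trace-distance ball. It requires the explicit form of this state, a semigroup law in the radius, monotonicity in the centre, and an iteration that tracks eigenvalue multiplicities. In \cite{HD19} they replaced the iteration by integration along a ``majorization flow'', keeping the other ingredients. Pinelis \cite{Pin21} independently gave a more direct proof of the inequality for $\tr\phi(\rho)$, with $\phi$ continuous and concave. He reduces to probability vectors, smooths $\phi$, inducts on $d$, and constrains a maximizing pair by successive perturbations; the equality cases are not classified there. Further proofs for the von Neumann entropy are contained in \cite{ABD25,BLT25,BCK26}.

The closest of these to our method is that of Berta, Lami and Tomamichel \cite{BLT25}. Building on Hirche and Tomamichel \cite[Section 5.2]{HT23}, they estimate the integrand in Frenkel's formula for the relative entropy \cite{Fre23} pointwise, and then evaluate the integrals. For a completely mixed reference state, their pointwise estimates become those of our Lemma~\ref{lem:threshold} after a change of variables. Our contribution is to read these estimates as one majorization relation between direct sums,
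\begin{equation}\label{eq:intro}
\sigma\oplus\omega\prec\rho\oplus\psi ,
\end{equation}
where $\rho,\sigma$ are any two states at distance at most $\eps$, and $\psi,\omega$ are a fixed pair depending only on $\eps$ and $d$. The classical inequality of Hardy, Littlewood and P\'olya \cite{HLP29} and Karamata \cite{Kar32} then handles every $\phi$ at once, and its equality case gives the equality conditions. We prove both ingredients in full. The argument needs no minimal state, no reduction to commuting states, no induction and no calculus.

Section~\ref{sec:notation} fixes notation and Section~\ref{sec:main} states the theorem. Section~\ref{sec:strategy} deduces it from a trace inequality, which Section~\ref{sec:trace} obtains from two lemmas proved in Section~\ref{sec:lemmas}. Section~\ref{sec:local} is a supplement, in which the same method recovers the Schur convexity theorem underlying \cite{HD17}. Appendix~\ref{app:increments} records a standard fact about concave functions.

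\section{Notation and definitions}\label{sec:notation}

Throughout, $\cH$ is a Hilbert space of finite dimension $d\ge2$, $\cD(\cH)$ is its set of density matrices, and $\tau=\one/d$. The eigenvalues of a self-adjoint operator $A$ are $\lambda_1(A)\ge\lambda_2(A)\ge\dotsb$, always counted with multiplicity. We write $x_+=\max\{x,0\}$. Computing the trace in an eigenbasis of $A$ shows that
\begin{equation}\label{eq:var}
\tr A_+=\max_P\tr(PA),
\end{equation}
where $P$ ranges over orthogonal projections. The trace distance between two states is
\[
T(\rho,\sigma)=\tfrac12\|\rho-\sigma\|_1=\tr(\sigma-\rho)_+ .
\]
For self-adjoint $A,B$ on the same space and of equal trace, the majorization relation $A\prec B$ means that $\sum_{i\le k}\lambda_i(A)\le\sum_{i\le k}\lambda_i(B)$ for all $k$.

Fix a strictly concave function $\phi:[0,1]\to\R$ with $\phi(0)=0$. For $0\le A\le\one$ and $s\in[0,1]$, put
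\[
F(A)=\tr\phi(A),\qquad E_s(A)=\tr(A-s\one)_+ .
\]
Both quantities are additive over direct sums. Let $h$ be a concave, strictly increasing function on an interval containing $F(\cD(\cH))$, with $h(\phi(1))=0$. Following \cite{HD19}, we call
\[
H(\rho)=h(F(\rho))
\]
an $(h,\phi)$-entropy \emph{of concave type}. The main examples are:
\begin{itemize}
\item the von Neumann entropy $S$, with $\phi(x)=-x\log x$ and $h(x)=x$;
\item the Tsallis entropy $T_q$ for $q\in(0,1)\cup(1,\infty)$, with $\phi(x)=\frac{x^q}{1-q}$ and $h(x)=x-\frac1{1-q}$;
\item the R\'enyi entropy $S_\alpha$ for $\alpha\in(0,1)$, with $\phi(x)=x^\alpha$ and $h(x)=\frac{\log x}{1-\alpha}$.
\end{itemize}

\section{Main result}\label{sec:main}

\begin{theorem}[Hanson and Datta {\cite[Theorem 3.1]{HD17}}]\label{thm:main}
Let $H$ be an $(h,\phi)$-entropy of concave type, let $\eps\in(0,1]$, and set $t=\min\{\eps,1-\frac1d\}$. If $\rho,\sigma\in\cD(\cH)$ and $T(\rho,\sigma)\le\eps$, then
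\begin{equation}\label{eq:main}
|H(\rho)-H(\sigma)|\le h\Big(\phi(1-t)+(d-1)\,\phi\big(\tfrac{t}{d-1}\big)\Big).
\end{equation}
Such a pair gives equality precisely when one state is pure and the other has eigenvalues $\big(1-t,\frac t{d-1},\dotsc,\frac t{d-1}\big)$.
\end{theorem}

\begin{remark}
~\begin{itemize}
\item The parameter $t$ merges the two cases in \cite{HD17}. For $\eps\ge1-\frac1d$ the bound is $h(d\phi(\frac1d))$, and the second state in the equality condition is $\tau$.
\item Substituting the three examples gives, with the same equality conditions,
\begin{align*}
|S(\rho)-S(\sigma)|&\le t\log(d-1)-t\log t-(1-t)\log(1-t),\\
|T_q(\rho)-T_q(\sigma)|&\le\tfrac1{1-q}\big((1-t)^q+(d-1)^{1-q}t^q-1\big) &&(q>0,\ q\ne1),\\
|S_\alpha(\rho)-S_\alpha(\sigma)|&\le\tfrac1{1-\alpha}\log\big((1-t)^\alpha+(d-1)^{1-\alpha}t^\alpha\big) &&(0<\alpha<1).
\end{align*}
\item Neither $h$ nor $\phi$ needs to be differentiable, and $\phi$ may be discontinuous at $0$ or $1$.
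\end{itemize}
\end{remark}

\section{Proof strategy}\label{sec:strategy}

We compare $\rho,\sigma$ directly with the pair that should be extremal. With $\eps$ and $t$ as above, fix a pure state $\psi$ and let
\[
\omega=(1-t)\,\psi+\tfrac t{d-1}(\one-\psi).
\]
Then $T(\omega,\psi)=t\le\eps$, $H(\psi)=0$, and $H(\omega)$ is the right-hand side of \eqref{eq:main}. In particular, the bound is attained. The comparison takes the following form.

\begin{theorem}\label{thm:trace}
If $\rho,\sigma\in\cD(\cH)$ and $T(\rho,\sigma)\le\eps$, then
\begin{equation}\label{eq:trace}
F(\rho)+F(\psi)\le F(\sigma)+F(\omega),
\end{equation}
with equality only if $\rho\oplus\psi$ and $\sigma\oplus\omega$ have the same eigenvalues.
\end{theorem}

We prove this in Section~\ref{sec:trace}. To pass from $F$ to $H$ we use the concavity of $h$, as is done in \cite[Lemma 6.1]{HD17}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
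By symmetry, assume $\delta:=F(\rho)-F(\sigma)\ge0$. Concavity gives $\phi(x)\ge x\phi(1)$, so $F(\sigma)\ge\phi(1)=F(\psi)$. The increments of $h$ are nonincreasing (Appendix~\ref{app:increments}) and $h(F(\psi))=0$, so
\[
|H(\rho)-H(\sigma)|=h(F(\sigma)+\delta)-h(F(\sigma))\le h(F(\psi)+\delta)\le h(F(\omega)),
\]
where the last step is \eqref{eq:trace}. This proves \eqref{eq:main}.

Since $h$ is strictly increasing, equality in \eqref{eq:main} forces equality in \eqref{eq:trace}. Then $\rho\oplus\psi$ and $\sigma\oplus\omega$ have the same eigenvalues. The number $1$ is an eigenvalue of $\psi$ but not of $\omega$, as $0<t<1$. It is therefore an eigenvalue of $\sigma$, so $\sigma$ is pure. Removing $(1,0,\dotsc,0)$ from both lists shows that $\rho$ has the eigenvalues of $\omega$. Conversely, two states with these spectra have entropies $0$ and $H(\omega)$, and so give equality.
\end{proof}

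\section{Proof of Theorem~\ref{thm:trace}}\label{sec:trace}

The first lemma is \eqref{eq:trace} with $-(x-s)_+$ in place of $\phi(x)$. The second is the Hardy--Littlewood--P\'olya--Karamata inequality, which says that these functions suffice.

\begin{lemma}\label{lem:threshold}
If $\rho,\sigma\in\cD(\cH)$ and $T(\rho,\sigma)\le\eps$, then for every $s\in[0,1]$,
\[
E_s(\sigma)+E_s(\omega)\le E_s(\rho)+E_s(\psi).
\]
\end{lemma}

\begin{lemma}\label{lem:HLP}
Let $0\le A,B\le\one$ act on the same finite-dimensional space. Suppose that $\tr A=\tr B$ and that $E_s(A)\le E_s(B)$ for all $s\in[0,1]$. Then $F(A)\ge F(B)$, with equality only if $A$ and $B$ have the same eigenvalues.
\end{lemma}

The operators $A=\sigma\oplus\omega$ and $B=\rho\oplus\psi$ both have trace $2$, so by Lemma~\ref{lem:threshold} they satisfy the hypotheses of Lemma~\ref{lem:HLP}. Its conclusion is Theorem~\ref{thm:trace}.\qed

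\begin{remark}
Lemma~\ref{lem:threshold} also gives \eqref{eq:intro}, since $\sum_{i\le k}\lambda_i(A)=\min_{s\in[0,1]}\{ks+E_s(A)\}$, with the minimum attained at $s=\lambda_k(A)$. The proof does not use this reformulation.
\end{remark}

\section{Proof of lemmas}\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:threshold}]
Suppose first that $\frac t{d-1}<s<1-t$. Then $t<1-\frac1d$, so $t=\eps$. Let $P$ attain the maximum in \eqref{eq:var} for $\sigma-s\one$. Using the same $P$ for $\rho-s\one$ and for $\sigma-\rho$ gives
\begin{equation}\label{eq:lip}
E_s(\sigma)-E_s(\rho)\le\tr P(\sigma-\rho)\le\eps .
\end{equation}
This is the claim, because $E_s(\psi)-E_s(\omega)=(1-s)-(1-\eps-s)=\eps$.

For any other $s$, the operator $\omega-s\one$ is positive or negative semidefinite, so $E_s(\omega)=(1-ds)_+$. Taking $P=\one$ and $P=0$ in \eqref{eq:var} gives
\begin{equation}\label{eq:floor}
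(1-ds)_+\le E_s(\rho).
\end{equation}
Also $(x-s)_+\le(1-s)x$ on $[0,1]$, so $E_s(\sigma)\le1-s=E_s(\psi)$. Add these two inequalities.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:HLP}]
This is the classical interpolation argument. Let $0=s_0<s_1<\dotsb<s_m=1$ consist of $0$, $1$ and the eigenvalues of $A$ and $B$. Let $a_j$ be the slope of the chord of $\phi$ over $[s_{j-1},s_j]$. By strict concavity, $a_1>\dotsb>a_m$. For $x\in\{s_0,\dotsc,s_m\}$ we have
\[
\phi(x)=a_1x-\sum_{j=1}^{m-1}(a_j-a_{j+1})(x-s_j)_+ ,
\]
since the right-hand side vanishes at $0$ and has slope $a_j$ on $[s_{j-1},s_j]$. Summing over eigenvalues and using $\tr A=\tr B$,
\[
F(A)-F(B)=\sum_{j=1}^{m-1}(a_j-a_{j+1})\big(E_{s_j}(B)-E_{s_j}(A)\big)\ge0 .
\]
Equality forces $E_{s_j}(A)=E_{s_j}(B)$ for $0<j<m$, and this holds automatically for $j=0$ and $j=m$. For $1\le j\le m$, the number of eigenvalues of $A$ that are at least $s_j$ equals $\big(E_{s_{j-1}}(A)-E_{s_j}(A)\big)/(s_j-s_{j-1})$, and likewise for $B$. Hence the eigenvalues agree.
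\end{proof}

The proof of Theorem~\ref{thm:main} is now complete.

\section{Schur convexity of the local bound}\label{sec:local}

Hanson and Datta derive their bound from a monotonicity property of
\[
\Delta_\eps(\sigma)=\sup\{H(\eta):\eta\in\cD(\cH),\ T(\eta,\sigma)\le\eps\}-H(\sigma).
\]
We did not need this property, but the same method proves it.

\begin{proposition}[{\cite[Theorem 4.1]{HD17}}]
Let $H$ be an $(h,\phi)$-entropy of concave type, let $\eps\in(0,1]$, and let $\rho\prec\sigma$ be states. Then $\Delta_\eps(\rho)\le\Delta_\eps(\sigma)$. In the case of equality, $\lambda_1(\rho)=\lambda_1(\sigma)$; if in addition $h$ is strictly concave, then all eigenvalues of $\rho$ and $\sigma$ agree.
\end{proposition}

\begin{proof}
We use the flattened state of \cite{HY10,HD18,HOS18}. If $T(\sigma,\tau)\le\eps$, put $\sigma^*=\tau$. Otherwise, choose $0<a<\frac1d<b<1$ with $\tr(a\one-\sigma)_+=\eps=\tr(\sigma-b\one)_+$. This is possible by continuity: these traces vanish at $a=0$ and $b=1$, and equal $T(\sigma,\tau)$ at $a=b=\frac1d$. Put
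\[
\sigma^*=\sigma+(a\one-\sigma)_+-(\sigma-b\one)_+ ,
\]
so that each eigenvalue of $\sigma$ moves to the nearest point of $[a,b]$. In both cases $\sigma^*$ is a state within distance $\eps$ of $\sigma$.

The estimates \eqref{eq:lip} and \eqref{eq:floor} are valid for all $s\in[0,1]$. Thus every state $\eta$ within distance $\eps$ of $\sigma$ satisfies
\[
E_s(\eta)\ge\max\{E_s(\sigma)-\eps,\ (1-ds)_+\}.
\]
The state $\sigma^*$ gives equality: $E_s(\sigma^*)$ is the second entry if $\sigma^*=\tau$ or $s\notin(a,b)$, and the first otherwise. By Lemma~\ref{lem:HLP}, $\Delta_\eps(\sigma)=H(\sigma^*)-H(\sigma)$. Moreover,
\begin{equation}\label{eq:gain}
E_s(\sigma)-E_s(\sigma^*)=\min\{\eps,\ E_s(\sigma)-(1-ds)_+\}.
\end{equation}
Define $\rho^*$ in the same way.

Since $E_s(\rho)=\max_{0\le k\le d}\sum_{i\le k}(\lambda_i(\rho)-s)$, the relation $\rho\prec\sigma$ gives $E_s(\rho)\le E_s(\sigma)$. By \eqref{eq:gain}, it also gives $E_s(\rho\oplus\sigma^*)\le E_s(\sigma\oplus\rho^*)$. Put $\delta=F(\rho^*)-F(\rho)\ge0$. Lemma~\ref{lem:HLP} yields $F(\rho)\ge F(\sigma)$ and $F(\sigma)+\delta\le F(\sigma^*)$. Hence
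\begin{equation}\label{eq:chain}
\Delta_\eps(\rho)=h(F(\rho)+\delta)-h(F(\rho))\le h(F(\sigma)+\delta)-h(F(\sigma))\le\Delta_\eps(\sigma).
\end{equation}

Suppose that equality holds throughout. If $\sigma=\tau$, then $\rho=\tau$ and we are done. Otherwise $\lambda_1(\sigma^*)<\lambda_1(\sigma)$. By Lemma~\ref{lem:HLP}, $\rho\oplus\sigma^*$ and $\sigma\oplus\rho^*$ have the same eigenvalues, so $\lambda_1(\sigma)$ is an eigenvalue of $\rho$. As $\rho\prec\sigma$, it is the largest one. The same lemma shows that $\delta=F(\sigma^*)-F(\sigma)$ is positive. If $h$ is strictly concave, equality in the first inequality of \eqref{eq:chain} therefore requires $F(\rho)=F(\sigma)$, and Lemma~\ref{lem:HLP} shows that $\rho$ and $\sigma$ have the same eigenvalues.
\end{proof}

\appendix

\section{Increments of a concave function}\label{app:increments}

Let $x\le y$ and $\delta\ge0$, and let $h$ be concave on $[x,y+\delta]$. Then
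\[
h(y+\delta)-h(y)\le h(x+\delta)-h(x).
\]
The inequality is strict if $h$ is strictly concave, $x<y$ and $\delta>0$. Indeed, for $\delta>0$ put $\theta=\delta/(y+\delta-x)$. Then $x+\delta=(1-\theta)x+\theta(y+\delta)$ and $y=\theta x+(1-\theta)(y+\delta)$. Apply concavity to each of these and add.

\end{document}
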